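# Exact Error Exponents of Cross-Validated Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sample test that uses its data freely can make the type-II error probability decay like $\rho^{2n}$, where $n$ is the size of each sample and $\rho$ is the Bhattacharyya coefficient of the two unknown distributions. Tests built on learned classifiers are more restricted, because each model is evaluated only on data that it was not trained on. We determine the cost of this restriction for the best possible learning algorithm. For every splitting design, that is, every finite list of training and evaluation sets, we give a variational formula for the minimax type-II error exponent. For $K$-fold cross-validation we solve the variational problem: $\rho$ is replaced by exactly $\rho+(1-\rho)/\sqrt K$. Against close alternatives, cross-validation thus keeps a fraction $1-1/\sqrt K$ of the optimal exponent. No design with $M$ fitted models keeps more than $M/(M+1)$, and repeated half splitting keeps exactly this fraction for all large $M$. We also give an application to kernel selection.

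## I. Introduction

In two-sample testing one observes independent samples from unknown distributions $P$ and $Q$ and must decide whether $P=Q$. Following Hoeffding's approach to universal testing [2], Zhu, Chen, Chen and Yang [1] found the largest exponential rate at which the type-II error probability of a level $\alpha$ test can vanish. They also showed that a Maximum Mean Discrepancy (MMD) test with a fixed kernel attains this rate without knowledge of $P$ and $Q$.

Many tests in current use are of another kind. They fit a classifier, a witness function or a kernel on part of the data and evaluate it on the rest [3]–[6]. To waste fewer observations, this is often repeated over cross-validation folds or over several splits. The paper [1] closes by asking when and how the data should be split, and the choice of a split is also stated as an open problem in [5].

The error exponent gives this question a precise form. It also exposes a difficulty. On the exponential scale a learner cannot be assumed to have converged, since a misleading training set may be as likely as a misleading evaluation set. With several splits, each observation can play both roles.

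### A. Contributions

We optimize over all learning algorithms, with no limit on their complexity and no smoothness assumption on $P$ and $Q$.

First, we characterize the minimax exponent of every splitting design (Theorem 1). It is the smallest divergence cost of making the difference between the two samples, on each evaluation set, unpredictable from the corresponding training set.

Second, we compute this exponent for cross-validation with any number of folds of any sizes (Theorem 2). Against close alternatives, the fraction of the optimal exponent that is lost equals the Euclidean norm of the vector of fold proportions. With $K$ equal folds the loss is $1/\sqrt K$, although each model omits only a fraction $1/K$ of the data.

Third, we optimize the design for a given number $M$ of fitted models (Theorem 3). The smallest loss is of order $1/M$, and it equals $1/(M+1)$ for all large $M$. Cross-validation therefore needs quadratically more fits than the best design.

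Finally, the same limits hold for learned kernels when the test threshold is fixed (Theorem 4).

### B. Paper Organization

Section II states the problem and reviews earlier work. Section III gives a sufficient condition for achieving an exponent. Sections IV, V and VI treat general designs, cross-validation and optimal designs. Section VII concerns kernel selection, and Section VIII concludes. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence.

## II. Problem Statement

### A. Two-Sample Testing

Let $\mathcal X$ be an infinite Polish space. Let $x^n$ and $y^n$ be independent i.i.d. samples from $P$ and $Q$. A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ whenever $P=Q$. For $P\ne Q$, let $\beta_n$ be its acceptance probability, and put

$$E(P,Q)=\liminf_{n\to\infty}-\frac1{2n}\log\beta_n,\qquad \rho(P,Q)=\int\sqrt{dP\,dQ}.$$

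By [1, Theorems 9 and 10], the optimal exponent of a level $\alpha$ test on $\mathbb R^d$ is

$$\inf_R\ \tfrac12D(R\|P)+\tfrac12D(R\|Q)=\log\frac1{\rho(P,Q)}$$

whenever this quantity is finite. We use this result only as a benchmark.

### B. Split Tests

A *design* $\mathcal S$ divides the indices $1,\dots,n$ into $B$ blocks of sizes $w_1n,\dots,w_Bn$. The $w_k$ are positive rationals with sum one, and $n$ runs over the values for which the sizes are integers. The design also lists $M$ *fits*. Fit $j$ has a training set $\mathcal T_j$ and a nonempty evaluation set $\mathcal V_j$, which are disjoint sets of blocks. Sets belonging to different fits may overlap arbitrarily.

For each fit, a learner receives the $x_i$ and $y_i$ in the blocks of $\mathcal T_j$, together with an independent random seed. It returns a measurable function $h_j:\mathcal X^2\to[-1,1]$ with $h_j(x,y)=-h_j(y,x)$. Let $\hat P_j$ and $\hat Q_j$ be the empirical measures of the two samples on $\mathcal V_j$, and put

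$$T=\sum_{j=1}^M\iint h_j\,d\hat P_j\,d\hat Q_j .$$

**Definition 1.** A *split test* is a sequence of level $\alpha$ tests that accept whenever $T\le\gamma_n$, for some learners and some $\gamma_n>0$ with $\log\gamma_n=o(n)$.

The choice $h_j=f_j(x)-f_j(y)$ covers classification accuracy and bounded witness statistics. The choice $h_j=\operatorname{sgn}(f_j(x)-f_j(y))$ gives the area under the ROC curve. For accuracy and for this area, every positive value of $T$ is at least a constant times $n^{-2}$. Definition 1 then allows any calibration that does not reject when the average held-out performance is at or below chance.

For $0<\rho<1$, we define the *minimax exponent* and the *efficiency* of a design by

$$E^*(\mathcal S,\rho)=\sup_{\text{split tests}}\ \inf_{\rho(P,Q)\le\rho}E(P,Q),\qquad \operatorname{eff}(\mathcal S)=\liminf_{\rho\to1}\frac{E^*(\mathcal S,\rho)}{\log(1/\rho)}.$$

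As in [1], the pair $(P,Q)$ stays fixed while $n\to\infty$.

### C. Existing Results

Earlier work falls into four groups.

- The effect of splitting on power has been computed for particular statistics in Gaussian and regular parametric models [7]–[9]. Tests with one split attain or nearly attain minimax rates over several nonparametric classes [10], [11]. Such rates do not determine the constants studied here.
- Repeated splitting is a standard way to stabilize a test, as in the repeated two-fold scheme of [12]. General methods for calibrating it are given in [13].
- For the Bahadur rate, which describes the typical $p$-value, splitting can be free when the training fraction vanishes [14]. That criterion ignores rare training sets.
- The recent refinements of [1] in [15], [16] concern tests without a splitting restriction.

To our knowledge, this literature does not identify the best exponent of a two-sample test that uses several splits.

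## III. A Sufficient Condition for Achieving an Exponent

An *array* on a finite alphabet is a list $\xi=(P_k,Q_k)_{k\le B}$ of distributions, one pair for each block. Write $\xi_{\mathcal T}$ for its restriction to a set of blocks, and define

$$\delta_j=\sum_{k\in\mathcal V_j}w_k(P_k-Q_k),\qquad C(\xi;P,Q)=\frac12\sum_kw_k\big[D(P_k\|P)+D(Q_k\|Q)\big].$$

A *scoring rule* is a family of bounded functions $f_j(\xi_{\mathcal T_j},z)$, where $z$ is a symbol. Its score is $S(\xi)=\sum_j\sum_z\delta_j(z)f_j(\xi_{\mathcal T_j},z)$.

**Lemma 1.** Let $\Lambda:[0,1]\to\mathbb R$ be continuous. Suppose that for every alphabet size $L$, some scoring rule satisfies

$$C(\xi;P,Q)+\tfrac12S(\xi)\ge\Lambda(\rho(P,Q))-1/L\quad\text{for all }\xi,P,Q.\tag{1}$$

Then one split test has $E(P,Q)\ge\Lambda(\rho(P,Q))$ for all $P\neq Q$ on $\mathcal X$.

*Proof.* We use slowly refined partitions, as in [17]. Quantize the data by a partition $\mathcal A$ with $L$ cells, and let $\xi$ be the array of empirical measures of the blocks. Let $F>0$ bound the scoring rule, and put

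$$h_j(x,y)=\frac{f_j(x)-f_j(y)}{2F}\sum_{k\in\mathcal V_j}w_k .$$

Then $T=S(\xi)/(2F)$. Reject when $T>\gamma_n:=M\sqrt{2\log(M/\alpha)/n}$.

Suppose $P=Q$. Given its training data, the $j$th term of $T$ is $1/n$ times a sum of at most $n$ independent centered variables in $[-1,1]$. Hoeffding's inequality and a union bound over $j$ show that the test has level $\alpha$.

There are at most $(n+1)^{2BL}$ empirical arrays. Each has probability at most $e^{-2nC}$, with $C$ evaluated at the quantized pair [18, Ch. 11]. Hence (1) gives

$$\beta_n\le(n+1)^{2BL}\exp\big\{-2n\big[\Lambda(\rho_{\mathcal A})-1/L-F\gamma_n\big]\big\},\tag{2}$$

where $\rho_{\mathcal A}$ is the coefficient of the quantized pair.

Take a refining sequence of finite partitions that generates the Borel sets. Along it $\rho_{\mathcal A}\to\rho(P,Q)$, by martingale convergence of the densities with respect to $(P+Q)/2$. Move along the sequence so slowly that $L\log n=o(n)$ and $F\gamma_n\to0$. This schedule does not depend on $(P,Q)$, and (2) proves the claim. ∎

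Condition (1) can be checked one symbol at a time. Let $\ell(a|p)=a\log(a/p)-a+p\ge0$, with $\ell(0|p)=p$.

**Lemma 2.** Let $v\in(0,\infty)^B$ and $\theta>0$. Suppose that bounded functions $f_j$ of $(a_k,b_k)_{k\in\mathcal T_j}$ satisfy

$$\sum_k\big[\ell(a_k|v_kp)+\ell(b_k|v_kq)\big]+\sum_j\sum_{k\in\mathcal V_j}(a_k-b_k)f_j\ \ge\ (\|v\|_1-\theta)(\sqrt p-\sqrt q)^2\tag{3}$$

for all $a_k,b_k\ge0$ and $p,q>0$. Then one split test has, for all $P\neq Q$ and $r=\rho(P,Q)$,

$$E(P,Q)\ge\sum_kw_k\log\frac{v_k}{w_k}-\log\big(r\|v\|_1+(1-r)\theta\big).\tag{4}$$

In particular, if $v=w$, the bound is $-\log(r+(1-r)\theta)$, and the efficiency is at least $1-\theta$.

*Proof.* Inequality (3) extends to $p,q\ge0$ by taking limits. Apply it with $a_k=w_kP_k(z)$, $b_k=w_kQ_k(z)$, $p=tP(z)$ and $q=tQ(z)$, and sum over $z$. This gives

$$C+\tfrac12S\ge\sum_kw_k\log\frac{v_k}{w_k}+\log t+1-t\big(r\|v\|_1+(1-r)\theta\big).$$

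Maximize over $t>0$ and apply Lemma 1. ∎

## IV. The Exact Error Exponent of Every Design

**Definition 2.** A random array is *unpredictable* if $\mathbf E[\delta_j\mid\xi_{\mathcal T_j}]=0$ for every fit $j$.

On an alphabet with at least two symbols, let $C_\rho(\xi)$ be the minimum of $C(\xi;P,Q)$ over pairs with $\rho(P,Q)\le\rho$. The minimum exists by lower semicontinuity. It is finite because some such pair has full support.

**Theorem 1.** For every design and every $0<\rho<1$,

$$E^*(\mathcal S,\rho)=\inf\ \mathbf E\,C_\rho(\xi),$$

where the infimum is over all unpredictable random arrays on finite alphabets.

*Proof.* Denote the infimum by $\mathcal E$. Both directions use the following rounding. Given an array $\xi$ on $L$ symbols, replace each of its $2B$ distributions, independently, by the empirical measure of $G$ draws from it. The result $\tilde\xi$ lies in a finite set, which we call the grid. We have

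$$\mathbf E\,D(\tilde P_k\|P)=D(P_k\|P)+\mathbf E\,D(\tilde P_k\|P_k).$$

The last term is at most $\mathbf E\chi^2(\tilde P_k,P_k)\le L/G$. Therefore

$$\mathbf E[C_\rho(\tilde\xi)\mid\xi]\le C_\rho(\xi)+L/G.\tag{5}$$

The laws of unpredictable arrays on the grid form a nonempty polytope $\Pi$, which is defined by linear constraints with rational coefficients.

*Achievability.* We have $\min_\Pi\mathbf E\,C_\rho\ge\mathcal E$. The Lagrange multipliers of the unpredictability constraints are indexed by $(j,\xi_{\mathcal T_j},z)$, so they form a scoring rule. By linear programming duality, some scoring rule $f_j$ satisfies $C_\rho+\frac12S\ge\mathcal E$ at every grid point.

Extend this rule to all arrays by $\bar f_j(\xi_{\mathcal T_j},z)=\mathbf E f_j(\tilde\xi_{\mathcal T_j},z)$, which is a form of bagging [19]. Training and evaluation blocks are rounded independently, so the new score is $\bar S(\xi)=\mathbf E S(\tilde\xi)$. By (5),

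$$C_\rho(\xi)+\tfrac12\bar S(\xi)\ge\mathcal E-L/G\quad\text{for every array }\xi .$$

To cover pairs with $r=\rho(P,Q)>\rho$, carry out this construction with two spare symbols. Replace $P$ and $Q$ by $(\rho/r)P$ and $(\rho/r)Q$, and put the two missing masses on different spare symbols. The coefficient becomes $\rho$, and the cost of an array on the original symbols rises by $\log(r/\rho)$. For large $G$ we obtain (1) with $\Lambda(r)=\mathcal E-\log\max\{1,r/\rho\}$. Lemma 1 gives $E^*\ge\mathcal E$.

*Converse, step 1: a single array.* Let $\xi$ be unpredictable. Then so is $\tilde\xi$. Indeed, $\mathbf E[\tilde\delta_j\mid\xi,\tilde\xi_{\mathcal T_j}]=\delta_j$, and $\tilde\xi_{\mathcal T_j}$ depends on $\xi$ only through $\xi_{\mathcal T_j}$.

Fix $\epsilon>0$. By (5), for a suitable alphabet and a large $G$, some vertex of $\Pi$ has mean cost at most $\mathcal E+\epsilon$. A vertex has rational coordinates, so it is the uniform law on a list of $J$ arrays, with repetitions allowed.

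Place these arrays on $J$ disjoint copies of the alphabet, with weight $1/J$ each. Do the same with their minimizing pairs. We obtain one array $\xi^*$ and one pair $(P^*,Q^*)$ with

$$\rho(P^*,Q^*)\le\rho,\qquad C(\xi^*;P^*,Q^*)\le\mathcal E+\epsilon .$$

Call two symbols *$j$-equivalent* if they have the same vector $(P^*_k(z),Q^*_k(z))_{k\in\mathcal T_j}$. Membership in a class is determined by the training blocks. Unpredictability therefore implies that

$$\delta_j^*\text{ has total mass zero on every $j$-equivalence class.}\tag{6}$$

*Step 2: random labels.* Identify the symbols with distinct points of $\mathcal X$, and relabel them by a uniform random permutation $\pi$. Draw the data of each block from its relabeled pair of distributions.

Fix $j$, and let $\bar P$ and $\bar Q$ be the weighted averages of the relabeled distributions over $\mathcal V_j$. Condition on the relabeled training distributions. The classes are then known, and their symbols are permuted uniformly and independently.

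The conditional mean of $\bar P(x)\bar Q(y)$ is symmetric in $x$ and $y$. If $x$ and $y$ lie in the same class, this follows from exchangeability. Otherwise the mean factorizes, and $\bar P$ and $\bar Q$ have equal conditional means by (6).

The training data carry no further information about $\pi$, and $h_j$ is antisymmetric. Hence every term of $T$ has mean zero. Since $T\ge-M$, Markov's inequality gives

$$\mathbf P(T\le\gamma_n)\ge\frac{\gamma_n}{M+\gamma_n}=e^{-o(n)}.$$

*Step 3: change of measure.* There are finitely many permutations. So, for one of them, the conditional acceptance probability is at least $e^{-o(n)}$ for infinitely many $n$. Let $(P,Q)$ be the corresponding relabeling of $(P^*,Q^*)$.

Consider the log-likelihood ratio of the law in step 2, given this permutation, to $P^n\times Q^n$. Under the former law it is a sum of $2n$ independent bounded variables, with mean at most $2n(\mathcal E+\epsilon)$. It exceeds $2n(\mathcal E+2\epsilon)$ with exponentially small probability. Thus

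$$\beta_n\ge e^{-2n(\mathcal E+2\epsilon)-o(n)}$$

for infinitely many $n$, and $E(P,Q)\le\mathcal E+2\epsilon$. ∎

**Remark 1.** On $\mathbb R^d$, the points in step 2 may be replaced by smooth densities with disjoint supports. Divergences, Bhattacharyya coefficients and the symmetry argument are unchanged. The converse therefore also holds for pairs with infinitely differentiable densities.

## V. Cross-Validated Two-Sample Tests

In cross-validation there are $B=M=K\ge2$ blocks, called folds. Fit $k$ is evaluated on fold $k$ and trained on all the others.

### A. A Pythagorean Inequality

**Lemma 3.** For two folds and any $v_1,v_2>0$, inequality (3) holds with $\theta=\sqrt{v_1^2+v_2^2}$ and suitable bounded $f_1,f_2$.

*Proof.* See Appendix A, where the functions are given explicitly. ∎

To pass to more folds, we show that a group of folds satisfying (3) acts like a single fold of weight $\theta$.

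**Lemma 4.** For $K$ folds and any $v\in(0,\infty)^K$, inequality (3) holds with $\theta=\|v\|_2$ and suitable bounded $f_1,\dots,f_K$.

*Proof.* We use induction on $K$, starting from Lemma 3. For the first $K-1$ folds, put

$$W=\sum_{k<K}v_k,\qquad \theta^2=\sum_{k<K}v_k^2,\qquad a=\sum_{k<K}a_k,\qquad b=\sum_{k<K}b_k .$$

Let $\Psi(p,q)\ge0$ be the left side of (3) minus its right side, for these folds. Up to a term that does not depend on $(p,q)$, it equals

$$-a\log p-b\log q+\theta(p+q)+2(W-\theta)\sqrt{pq}.$$

Let $c\in[0,\min(a,b)]$ be the solution of $\theta c=(W-\theta)\sqrt{(a-c)(b-c)}$. Then $\Psi$ differs by a constant from

$$\ell(a-c|\theta p)+\ell(b-c|\theta q)+2\ell\big(c\,\big|\,(W-\theta)\sqrt{pq}\big).$$

All three terms tend to zero as $(\theta p,\theta q)\to(a-c,b-c)$. Since $\Psi\ge0$, the constant is nonnegative, and so

$$\Psi(p,q)\ge\ell(a-c|\theta p)+\ell(b-c|\theta q).\tag{7}$$

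Apply Lemma 3 to the masses $(a-c,b-c)$ with weight $\theta$ and the masses $(a_K,b_K)$ with weight $v_K$. It provides a function $f'$ of fold $K$ and a function $f_K$ of the earlier folds. Add $f'$ to each of $f_1,\dots,f_{K-1}$. This adds $(a-b)f'$ to the score, which is the term that Lemma 3 requires.

By (7) and Lemma 3, the left side of (3) for all $K$ folds is at least $(\sqrt p-\sqrt q)^2$ times

$$(W-\theta)+\Big(\theta+v_K-\sqrt{\theta^2+v_K^2}\Big)=\|v\|_1-\|v\|_2.\qquad∎$$

### B. Exact Error Exponent

**Theorem 2.** For cross-validation with fold proportions $w$,

$$E^*(\mathcal S,\rho)=-\max_{u\ge0,\ \|u\|_2\le1}\ \sum_{k=1}^Kw_k\log\big(\rho+(1-\rho)u_k\big),\qquad \operatorname{eff}(\mathcal S)=1-\|w\|_2 .$$

For equal folds,

$$E^*(\mathcal S,\rho)=-\log\Big(\rho+\frac{1-\rho}{\sqrt K}\Big),\tag{8}$$

and one test attains (8) for all $\rho$ simultaneously. If $K\ge4$, no design with $K$ fits and pairwise disjoint evaluation sets has a larger exponent.

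*Proof.* Let $u$ attain the maximum, so that $\|u\|_2=1$.

For achievability, put $v_k=w_k/(\rho+(1-\rho)u_k)$. The gradient of the objective at $u$ is proportional to $v$. Thus $u$ maximizes $\langle v,\cdot\rangle$ over the feasible set, and $\langle v,u\rangle=\|v\|_2$. It follows that $\rho\|v\|_1+(1-\rho)\|v\|_2=1$. Lemma 4 and (4) give the stated exponent for every $r\le\rho$. For equal folds, symmetry and concavity give $u_k=K^{-1/2}$, and the choice $v=w$ serves for all $\rho$.

For the converse, fix $0<\rho'<\rho$ and use the alphabet $\{0,\pm1,\dots,\pm L\}$. Write $[z]$ for the point mass at $z$, and $U_+$ for the uniform distribution on the positive symbols. Draw $z_1,\dots,z_K$ independently from $U_+$. With $Z_k=\rho'+(1-\rho')u_k$, define

$$P_k=\frac{\rho'}{Z_k}[0]+\frac{(1-\rho')u_k}{2Z_k}\big(U_++[-z_k]\big),\qquad P=\rho'[0]+\frac{1-\rho'}2\Big(U_++\sum_ku_k^2[-z_k]\Big).$$

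Let $Q_k$ and $Q$ be their images under $z\mapsto-z$.

The other folds are independent of $z_k$, and $\mathbf EP_k=\mathbf EQ_k$. So the array is unpredictable. Also $\rho(P,Q)\le\rho'+\sqrt{K/L}\le\rho$ for large $L$.

The ratio $P_k/P$ equals $1/Z_k$ at zero and $u_k/Z_k$ on the positive symbols. If $u_k>0$, it is at most $1/(u_kZ_k)$ at $-z_k$. The last two parts have equal $P_k$-mass, so $D(P_k\|P)\le-\log Z_k$. The same bound holds for $D(Q_k\|Q)$. Apply Theorem 1 and let $\rho'\to\rho$. Expanding the resulting formula at $\rho=1$ gives the efficiency.

Finally, consider any design with $K$ disjoint evaluation sets. Take $u_k=K^{-1/2}$, and assign $(P_k,Q_k)$ to every block of $\mathcal V_k$. To a block that is never evaluated, assign the normalization of $\rho'[0]+\frac{1-\rho'}2U_+$ and its mirror image. The array is still unpredictable. The divergence in such a block is $-\log(\rho'+(1-\rho')/2)$, which is at most $-\log Z_k$ when $K\ge4$. ∎

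**Example 1.** Five equal folds have efficiency about $0.55$, and ten have efficiency about $0.68$. Efficiency $0.9$ requires one hundred folds.

**Remark 2.** The converse shows how cross-validation fails. Each fold contains its own cluster of observations, located where the other folds see only the opposite label. No model can anticipate the cluster in its evaluation fold. Its errors there cancel, on average, its correct predictions elsewhere.

## VI. Optimal Splitting Designs

The *$R$-fold repetition* of a design applies it along $R$ independent coordinates. Its blocks are the tuples $(k_1,\dots,k_R)$, with weights $w_{k_1}\cdots w_{k_R}$. For every coordinate $i$ and every original fit $j$, it has a fit that trains on $\{k_i\in\mathcal T_j\}$ and is evaluated on $\{k_i\in\mathcal V_j\}$. Independent reshuffling of the data produces these proportions in the limit. A *half split* has two equal blocks and one fit, which trains on the first and is evaluated on the second.

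**Theorem 3.**

a) Every design with $M$ fits has efficiency at most $M/(M+1)$.

b) The $R$-fold repetition of cross-validation with $K$ equal folds admits a split test with

$$E(P,Q)\ge-\log\Big(\rho(P,Q)+\frac{1-\rho(P,Q)}{G}\Big)\quad\text{for all }P\ne Q,\tag{9}$$

where $G=1+R(\sqrt K-1)$. For $K=4$, it uses $M=4R$ fits and has efficiency at least $M/(M+4)$.

c) There is an absolute constant $M_0$ such that, for $M\ge M_0$, the $M$-fold repetition of the half split admits a split test satisfying (9) with $G=M+1$. The best efficiency with $M$ fits is then exactly $M/(M+1)$.

*Proof.* a) In $L^2(w)$, consider the span of the constant function and the indicators of $\mathcal V_1,\dots,\mathcal V_M$. Let $N\le M+1$ be its dimension. Let $\phi_1,\dots,\phi_N$ be a uniformly random orthonormal basis of it. Write $\phi(k)\in\mathbb R^N$ for the vector of values at block $k$, and put $\bar\phi=\sum_kw_k\phi(k)$. Then

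$$\sum_kw_k|\phi(k)|^2=N,\qquad|\bar\phi|=1.$$

For $t\in\mathbb R^N$ and small $\epsilon>0$, define a distribution on $\{\pm1,\dots,\pm N\}$ by $\nu_t(\pm i)=(1\pm\epsilon t_i)/(2N)$. Take $P_k=\nu_{\phi(k)}$ and $Q_k=\nu_{-\phi(k)}$.

Reflect the basis in the hyperplane orthogonal to the indicator of $\mathcal V_j$. This preserves its law, leaves its values outside $\mathcal V_j$ unchanged, and changes the sign of $\delta_j$. Hence the array is unpredictable.

Let $P=\nu_{N\bar\phi}$ and $Q=\nu_{-N\bar\phi}$. From $\sqrt{1-x}\le1-x/2$ we get $\rho(P,Q)\le1-N\epsilon^2/2$. Uniformly over the basis,

$$C(\xi;P,Q)=\frac{\epsilon^2}{2N}\sum_kw_k|\phi(k)-N\bar\phi|^2+O(\epsilon^3)=\frac{(N-1)\epsilon^2}2+O(\epsilon^3).$$

By Theorem 1, the efficiency is at most $1-1/N$.

b) We first rewrite (3) for $v=w$ and $\theta=1/G$. Put $a=\sum_ka_k$, $b=\sum_kb_k$ and $m=(a-b)/(a+b)$. The case $a+b=0$ is trivial. Define

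$$I=\sum_k\big[\ell(a_k|w_ka)+\ell(b_k|w_kb)\big].$$

The first sum in (3) equals $I+\ell(a|p)+\ell(b|q)$. Substitute $p=se^u$ and $q=se^{-u}$, and optimize over $s$. This shows that (3) is equivalent to

$$I+\sum_j\sum_{k\in\mathcal V_j}(a_k-b_k)f_j\ge(a+b)\,\Phi_G(m),\tag{10}$$

where

$$\Phi_G(m)=\sup_u\Big\{mu-\log\Big(1+\frac{\cosh u-1}G\Big)\Big\}-\sup_u\{mu-\log\cosh u\}.$$

For $|m|<1$, let $u$ attain the first supremum, and put $x=\tanh(u/2)$. Stationarity gives $(2-G)mx^2-2x+Gm=0$, and differentiation gives $\partial_G\Phi_G=mx/G$. Solving for the root in $(-1,1)$, we obtain

$$\Phi_G(m)=\int_1^G\frac{m^2\,dg}{1+\sqrt{1+g(g-2)m^2}}.\tag{11}$$

For $|m|=1$, both sides equal $\log G$. The integrand is nonincreasing for $g\ge1$, so

$$R\,\Phi_G\ge\Phi_{1+R(G-1)}.\tag{12}$$

The divergence from a product measure is at least the sum of the divergences of the marginals. So in a repeated design, $I$ is at least the sum of the quantities $I$ of the $R$ coordinates. The totals $a$ and $b$ are the same for every coordinate.

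By Lemma 4, each coordinate satisfies (10) with $G=\sqrt K$. Add these $R$ inequalities and use (12). The repeated design then satisfies (10) with $G=1+R(\sqrt K-1)$, and Lemma 2 applies.

c) Appendix B gives a bounded score for the half split for which the left side of (10) is at least $(a+b)\Phi_{M+1}(m)/M$, for all $M\ge M_0$. Add this inequality over the $M$ coordinates as in b), and apply Lemma 2. ∎

**Example 2.** Nine repetitions of four-fold cross-validation reach efficiency $0.9$ with 36 fits, compared with 100 in Example 1.

## VII. Application to Kernel Selection

Suppose now that learner $j$ returns a measurable positive definite kernel $k_j$ with $k_j(x,x)\le1$. The held-out MMD $d_j\geq 0$ is given by

$$d_j^2=\iint k_j\ d(\hat P_j-\hat Q_j)\,d(\hat P_j-\hat Q_j).$$

A *kernel test with threshold $\gamma>0$* is any test that accepts whenever $\max_jd_j\le\gamma$. Otherwise it may combine the fits in any way. Here $\gamma$ does not depend on $n$. The distribution-free thresholds of [1] behave in this way when the type-I error probability is required to vanish exponentially.

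**Theorem 4.** For every design, every kernel test with threshold $\gamma>0$ satisfies

$$\inf_{\rho(P,Q)\le\rho}E(P,Q)\le E^*(\mathcal S,\rho).$$

The cross-validation exponents of Theorem 2 and the bounds (9) are attained up to $O(\gamma)$ by kernel tests with rank-one kernels and exponentially small type-I error probability.

*Proof.* Take $\xi^*$ and $(P^*,Q^*)$ from the proof of Theorem 1, and divide each symbol into $L\ge2$ equally likely copies. This preserves the cost, the coefficient and (6). Relabel at random as in step 2.

For fit $j$, put $\Delta=\bar P-\bar Q$, so that $\|\Delta\|_2^2\le2/L$. Given the training distributions, the restrictions of $\Delta$ to different classes are independent and centered. On a class $A$, the restriction $\Delta_A$ is exchangeable and sums to zero. Its covariance matrix is therefore at most $\|\Delta_A\|_2^2/(|A|-1)$ times the identity. The kernel matrix on $A$ has trace at most $|A|$. Hence

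$$\mathbf E\iint k_j\,d\Delta\,d\Delta\le2\|\Delta\|_2^2\le4/L .$$

Sampling the evaluation data adds $O(1/n)$ to $\mathbf Ed_j^2$. For $L>8M/\gamma^2$ and large $n$, Markov's inequality shows that the test accepts with probability at least $1/2$. Step 3 completes the converse.

For achievability, the scores used in Theorems 2 and 3 have a bound $F$ that does not depend on the partition. Take $k_j(x,x')=f_j(x)f_j(x')/F^2$, and reject when $\max_jd_j>\gamma$. Hoeffding's inequality makes the type-I error probability exponentially small. Acceptance implies $S\le MF\gamma$, so (2) holds with $MF\gamma/2$ in place of $F\gamma_n$. ∎

For cross-validation with a small fixed threshold, learning an arbitrary kernel is thus worth no more than learning one witness function. The fixed threshold is essential. With a vanishing threshold, the learner could ignore its training data and use the optimal test of [1] on each fold.

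## VIII. Conclusion and Discussion

We have characterized the minimax error exponent of every splitting design and evaluated it for cross-validation. With $M$ fitted models, cross-validation loses a fraction $1/\sqrt M$ of the optimal exponent against close alternatives. For large $M$, the best design loses exactly $1/(M+1)$. By Theorem 2, this improvement requires some observations to be evaluated more than once.

The results concern worst-case exponents. Our histogram learners show what is attainable, but they are not tuned for moderate sample sizes. We have not determined the smallest admissible $M_0$, and we have treated only equal sample sizes.

## Appendix A. Proof of Lemma 3

By rescaling $p$ and $q$, we may assume that the weights are $\lambda,\mu>0$ with $\lambda^2+\mu^2=1$. Then $\theta=1$.

### A. The Scores

Let $z_k=\sqrt{\min(a_k,b_k)/\max(a_k,b_k)}$, with $z_k=1$ if $a_k=b_k=0$. Put

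$$U=\lambda(1-z_1),\qquad V=\mu(1-z_2),\qquad\omega=\frac\lambda{\lambda+\mu},\qquad\bar\omega=1-\omega,$$

$$g_1=\max\Big\{\mu,\frac{1-U}{1-\bar\omega U}\Big\},\qquad g_2=\max\Big\{\lambda,\frac{1-V}{1-\omega V}\Big\}.$$

We use the bounded scores

$$f_1=-\operatorname{sgn}(a_2-b_2)\log g_2,\qquad f_2=-\operatorname{sgn}(a_1-b_1)\log g_1.$$

For a fold of weight $v$ with $a\ge b$ and with $z$ as above, every real $f$ satisfies

$$\ell(a|vp)+\ell(b|vq)+(a-b)f\ge v\big[p+q-(1-z^2)e^{-f}p-2z\sqrt{pq}\big].\tag{13}$$

Indeed, the difference of the two sides is $\ell(a-b\,|\,v(1-z^2)e^{-f}p)+2\ell(b\,|\,vz\sqrt{pq})$. This is a version of the refined Young inequality of [20]. For $a\le b$, exchange $p$ and $q$ on the right and replace $f$ by $-f$ there.

Write

$$A_1=\lambda(1-z_1^2)=2U-U^2/\lambda,\qquad A_2=\mu(1-z_2^2)=2V-V^2/\mu,$$

and put $\Sigma=A_1g_2+A_2g_1$ and $W=\max\{1-U-V,0\}$. By symmetry, assume $a_1\ge b_1$. Applying (13) to both folds, the left side of (3) minus its right side is at least

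$$(1-\Sigma)\,p+q-2W\sqrt{pq}\qquad\text{if }a_2\ge b_2,$$

$$(1-A_1/g_2)\,p+(1-A_2/g_1)\,q-2W\sqrt{pq}\qquad\text{if }a_2<b_2.$$

We show that both expressions are nonnegative.

### B. Folds of Opposite Sign

Since $g_2\ge\lambda\ge U$, we have $1-A_1/g_2\ge(1-U/g_2)^2$ and $1-U/g_2\ge0$. The same holds for the other fold. It suffices to prove $(1-U/g_2)(1-V/g_1)\ge1-U-V$ when $U+V<1$.

In that case $x=UV/((1-U)(1-V))<1$. The definitions of $g_1$ and $g_2$ give

$$1-U/g_2\ge(1-U)(1-\bar\omega x),\qquad1-V/g_1\ge(1-V)(1-\omega x).$$

The product is at least $(1-U)(1-V)(1-x)=1-U-V$.

### C. Folds of Equal Sign

We must show that $1-\Sigma\ge W^2$. The maxima defining $g_1$ and $g_2$ switch to their constant branches at

$$U^*=\frac{1-\mu}{1-\bar\omega\mu}=\frac{\lambda(\lambda+\mu)}{1+\mu+\lambda\mu},\qquad V^*=\frac{1-\lambda}{1-\omega\lambda}.$$

We have $V^*\ge1-\lambda$. Also $U^*\ge\lambda/2$, because $\lambda+\mu\ge1$ and $\lambda\ge\lambda\mu$.

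*Case 1: $U\le U^*$ and $V\le V^*$.* Expanding gives

$$1-\Sigma-(1-U-V)^2=2\big[U(1-g_2)+V(1-g_1)-UV\big]+U^2\Big(\frac{g_2}\lambda-1\Big)+V^2\Big(\frac{g_1}\mu-1\Big).$$

Here $1-g_1\ge\omega U$ and $1-g_2\ge\bar\omega V$, so the bracket is nonnegative. Therefore

$$1-\Sigma-(1-U-V)^2\ge U^2(g_2/\lambda-1)\ge0.\tag{14}$$

In the remaining cases we may assume $U>U^*$, by exchanging the folds. For $U\ge U^*$ we have $g_1=\mu$. With $\eta=\mu-V$ and $c=\lambda^2+\eta^2-\lambda g_2$,

$$1-\Sigma=c+(\lambda-U)^2g_2/\lambda\ge c+(\lambda-U)^2.\tag{15}$$

*Case 2: $U>U^*$ and $V\le1-\lambda$.* The function $\psi(U)=c+(\lambda-U)^2-(1-U-V)^2$ is affine, with slope $2(1-\lambda-V)\ge0$. At $U^*$ both (14) and the equality in (15) apply. They give

$$\psi(U^*)\ge(g_2/\lambda-1)\big[(U^*)^2-(\lambda-U^*)^2\big]\ge0.$$

Thus $\psi(U)\ge0$, and (15) proves the claim.

*Case 3: $U>U^*$ and $V>1-\lambda$.* Now $W\le\lambda-U$, so by (15) it suffices to show $c\ge0$. This is clear if $g_2=\lambda$. Suppose that $g_2>\lambda$, and put $\kappa=\lambda+\mu-1>\eta$. Then

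$$g_2-\lambda=\frac{\lambda^2(1-\lambda)-(\lambda+\mu-\lambda^2)(\kappa-\eta)}{\lambda+\mu-\lambda V}.$$

The denominator is at least $\lambda+\mu-\lambda\mu=1-\kappa^2/2\ge0.9$. Since $1-\lambda=\mu^2/(1+\lambda)$ and $\lambda+\mu-\lambda^2\ge\mu$, the numerator is at most $\mu(\eta-\eta_0)$, where

$$\eta_0=\kappa-\frac{\lambda^2\mu}{1+\lambda}=\lambda\mu\Big(\frac2{1+\lambda+\mu}-\frac\lambda{1+\lambda}\Big)\ge0.3\,\lambda\mu .$$

Finally, $\eta-\eta_0\le\eta^2/(4\eta_0)$. Hence $\lambda(g_2-\lambda)\le\eta^2/(0.9\cdot1.2)\le\eta^2$, which says that $c\ge0$. ∎

## Appendix B. The Half Split

Our score will be scale invariant, so we may assume $a+b=1$. Let the training and evaluation blocks have total masses $(1-\sigma)/2$ and $(1+\sigma)/2$. Let $t$ and $\tau$ be their respective values of $(a_k-b_k)/(a_k+b_k)$, with $0/0=0$. Then $2m=(1-\sigma)t+(1+\sigma)\tau$. We use the score

$$f=\frac t{1+16t^2},\qquad|f|\le\frac18 .$$

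By the chain rule and Pinsker's inequality, twice the left side of (10) is at least

$$H=\sigma^2+\frac{1-\sigma^2}4(t-\tau)^2+(1+\sigma)\tau f .$$

This is a continuous function of $(\sigma,t,\tau)\in[-1,1]^3$. We must show that $H\ge2\Phi_{M+1}(m)/M$ for large $M$.

*Step 1: $H$ is positive except at the origin.* If $\sigma\ge1/2$, then $H\ge\sigma^2-(1+\sigma)/8>0$. If $\sigma<1/2$, minimizing over $\tau$ and using $tf=(1+16t^2)f^2$ gives

$$H\ge\sigma^2+(1+\sigma)f^2\Big(16t^2-\frac\sigma{1-\sigma}\Big).$$

This is positive for $\sigma<0$. For $0\le\sigma<1/2$ it is at least $\sigma^2-3\sigma f^2+16f^4$, which is positive unless $\sigma=t=0$. In that case $H=\tau^2/4$.

*Step 2: small $m$.* For $\sigma>-1$, eliminating $\tau$ gives

$$H=\sigma^2+\frac{1-\sigma}{1+\sigma}(m-t)^2+(2m-t+\sigma t)f .$$

Use $(1-\sigma)/(1+\sigma)\ge1-2\sigma$ and minimize over $\sigma$. We get

$$H\ge m^2+(t-2m)(t-f)-\tfrac14\big[2(m-t)^2-tf\big]^2,$$

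and this extends to $\sigma=-1$ by continuity. For $|t|\le1/4$, it follows that

$$H\ge m^2+8t^4-32|m||t|^3-(|m|+|t|)^4\ge m^2-C_0m^4 .$$

Here $C_0$ is an absolute constant. It exists because the quartic part is homogeneous and its coefficient of $t^4$ is positive. For $|t|\ge1/4$, step 1 bounds $H$ away from zero. Thus $H\ge m^2-C_0m^4$ whenever $|m|$ is small enough.

*Step 3: comparison with $\Phi$.* Concavity in $m^2$ gives $\sqrt{1+g(g-2)m^2}\ge1+(g-2)m^2$ for $g\ge1$. By (11),

$$\frac2M\Phi_{M+1}(m)\le\chi_M(m):=\frac2M\log\Big(1+\frac{Mm^2}{2-m^2}\Big).$$

As $M$ grows, $\chi_M$ decreases to zero uniformly on $[-1,1]$. For fixed $M$,

$$\chi_M(m)=m^2-\frac{M-2}{4}\,m^4+O(m^6).$$

Fix $M_1>2+4C_0$. By step 2 there is $m_1>0$ such that $H\ge\chi_{M_1}(m)\ge\chi_M(m)$ for $|m|\le m_1$ and all $M\ge M_1$. On $|m|\ge m_1$, step 1 and compactness bound $H$ away from zero, so $H\ge\chi_M(m)$ there for all large $M$. ∎

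## References

[1] S. Zhu, B. Chen, Z. Chen, and P. Yang, "Asymptotically optimal one- and two-sample testing with kernels," *IEEE Trans. Inf. Theory*, 2021; arXiv:1908.10037.

[2] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, 1965.

[3] J. H. Friedman, "On multivariate goodness-of-fit and two-sample testing," in *Proc. PHYSTAT*, 2003.

[4] D. Lopez-Paz and M. Oquab, "Revisiting classifier two-sample tests," in *Proc. ICLR*, 2017.

[5] J. M. Kübler, W. Jitkrittum, B. Schölkopf, and K. Muandet, "A witness two-sample test," in *Proc. AISTATS*, 2022.

[6] D. J. Sutherland et al., "Generative models and model criticism via optimized maximum mean discrepancy," in *Proc. ICLR*, 2017.

[7] D. R. Cox, "A note on data-splitting for the evaluation of significance levels," *Biometrika*, 1975.

[8] I. Kim, A. Ramdas, A. Singh, and L. Wasserman, "Classification accuracy as a proxy for two-sample testing," *Ann. Statist.*, 2021.

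[9] D. Strieder and M. Drton, "On the choice of the splitting ratio for the split likelihood ratio test," *Electron. J. Statist.*, 2022.

[10] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," arXiv:2306.11085, 2023.

[11] S. Shekhar, I. Kim, and A. Ramdas, "A permutation-free kernel two-sample test," in *Proc. NeurIPS*, 2022.

[12] T. G. Dietterich, "Approximate statistical tests for comparing supervised classification learning algorithms," *Neural Comput.*, 1998.

[13] F. R. Guo and R. D. Shah, "Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values," *J. R. Stat. Soc. B*, 2025.

[14] Y. Pull and A. Ramdas, "Gaffke likelihood ratio test and universal inference," arXiv:2612.37368, 2026.

[15] A. Grootveld, B. Chen, and V. Gandikota, "Asymptotically optimal tests for one- and two-sample problems," arXiv:2601.11727, 2026.

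[16] K. V. Harsha, J. Ravi, and T. Koch, "Second-order asymptotics of two-sample tests," arXiv:2601.09196, 2026.

[17] G. Tusnády, "On asymptotically optimal tests," *Ann. Statist.*, 1977.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] L. Breiman, "Bagging predictors," *Mach. Learn.*, 1996.

[20] F. Kittaneh and Y. Manasrah, "Improved Young and Heinz inequalities for matrices," *J. Math. Anal. Appl.*, 2010.
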